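# The GAN Gradient Flow Recovers from Mode Collapse Exactly up to Codimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an optimal discriminator, the training of a generative adversarial network (GAN) follows the gradient flow of the Jensen–Shannon divergence. This flow is known to reach the data distribution when the initial law has a bounded density with respect to it. That condition excludes collapsed generators, as well as generators whose latent dimension is below the dimension $d$ of the data. This paper determines the flow from an *arbitrary* initial law, for every $d\ge2$, as the limit of flows started with vanishing noise. The mass at each point $x$ is released at a constant rate over an explicit lifetime $T(x)\in[0,\infty]$. Released mass converges to the data distribution, while mass of infinite lifetime never moves. The result is a necessary and sufficient condition for convergence, and it does not depend on the data. For a smooth or ReLU generator, it says that the Jacobian has rank at least $d-2$ almost surely. In codimension $k\ge3$, noise of size $\sigma$ restores convergence only on the time scale $\sigma^{2-k}/\ln(1/\sigma)$, and we find the limiting learning curve on that scale in closed form. Keeping the noise on during training does not remove the obstruction. The non-saturating generator loss removes it for every initial law.

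## 1. Introduction

The basic question about a generative model is whether training can carry an initial guess to the distribution of the data. For the GANs of Goodfellow et al. (2014), the guess is the law $\nu_0$ of $G(Z)$, where $Z$ is a latent variable and $G:\mathbb R^n\to\mathbb R^d$ is the generator. The target is a data distribution $\mu_{\rm d}=\rho_{\rm d}\,dy$. Huang and Zhang (2023) identified training with the simulation of the distribution-dependent ODE
$$dY_t=\frac{\nabla D_t(Y_t)}{2(1-D_t(Y_t))}\,dt,\qquad D_t=\frac1{1+v_t}. \tag{1.1}$$
Here $v_t$ is the density of the law of $Y_t$ with respect to $\mu_{\rm d}$, and $D_t$ is the optimal discriminator. This is the gradient flow of the Jensen–Shannon divergence, and its Fokker–Planck equation is
$$\partial_tv=\tfrac12\mathcal L\ln(1+v),\qquad \mathcal L:=\Delta+\nabla\ln\rho_{\rm d}\cdot\nabla. \tag{1.2}$$
They proved convergence to $\mu_{\rm d}$ whenever $v_0$ exists and is bounded.

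This leaves out the initial laws of greatest interest. If $n<d$, as is usual, a neural generator has a singular law. Whatever $n$ is, the same holds after *mode collapse*, when $G$ maps the latent space onto a few points or a low-dimensional set. At all such laws the divergence takes its maximal value $\ln2$, which underlies the vanishing-gradient diagnosis of Arjovsky and Bottou (2017). The value of the loss, however, does not tell us whether an arbitrarily small perturbation sets the flow in motion, nor how long a recovery takes.

This paper answers both questions. We add noise of size $\sigma$ to an arbitrary $\nu_0$, run (1.2), and let $\sigma\to0$. The flows converge, and the singular part of the limit at time $t$ is exactly
$$\Big(1-\frac{t}{T(x)}\Big)_+\nu_0(dx),\qquad T(x)=\frac{1}{\omega_d\,\rho_{\rm d}(x)}\limsup_{r\to0}\frac1{\ln(1/r)}\int_r^1\frac{\nu_0(B(x,s))}{s^{d-2}}\frac{ds}s, \tag{1.3}$$
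where $\omega_d$ is the area of the unit sphere. The flow reaches $\mu_{\rm d}$ if and only if $T<\infty$ $\nu_0$-a.e. (Theorem 8). There are three consequences for GANs.

First, the dividing line is *codimension two*. The mass that never recovers is the probability that the Jacobian of $G$ has rank at most $d-3$ (Corollary 9). This failure occurs in the exact flow, with no error from sampling, discretization or network fitting.

Second, beyond codimension two the recovery time diverges at an explicit rate as $\sigma\to0$. The rescaled learning curve converges to a mixture of chi-squared distribution functions (Theorem 10).

Third, two common remedies behave very differently. Small instance noise leaves the obstruction in place, even when it is applied throughout training (Proposition 11). The non-saturating loss gives convergence from every initial law, uniformly in $\sigma$ (Proposition 12).

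**Methodology.** We work with the accumulated discriminator signal $W_t=-\frac12\int_0^t\ln D_s\,ds$, which is a potential of the measure $\nu_0-\nu_t$. Jensen's inequality in time shows that $e^{2W_t/t}$ is integrable. A scaling property of (1.2) gives the opposite kind of bound, $1+v_t\le e^{1+2W_t/t}$. The amount of mass that can leave by time $t$ is therefore decided by exponential integrability of Newtonian potentials. We prove a necessary condition (Lemma 16) and a matching sufficient condition (Lemma 17) in terms of the average in (1.3). They give lower bounds for the mass that stays and for the mass that leaves. These two bounds add up to one, which identifies the singular part. A comparison with arbitrary weak solutions, evaluated at random times, shows that the limit is unique.

**Relations to the Literature.** The gradient-flow view of GANs has been developed for other generator losses by Yi et al. (2023) and for the Wasserstein-2 loss by Huang and Malik (2024). Chizat et al. (2026) prove quantitative convergence for kernel discrepancies. Mescheder et al. (2018) exhibit non-convergence for singular laws through a different mechanism, the oscillation of simultaneous gradient steps. We know of no earlier result that decides which singular laws the Jensen–Shannon flow can leave.

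Equation (1.2) is a weighted logarithmic diffusion equation, and the closest earlier results concern the plane. Vázquez (2007) showed that a point mass $a$ decays as $(a-4\pi t)_+$ under $u_t=\Delta\ln u$ on $\mathbb R^2$. Topping and Yin (2021) smooth nonatomic measures on surfaces. Thus the case $d=2$ of (1.3) is a weighted counterpart of known facts. The main new case is $d\ge3$, where critical measures can be fractal and there is no classification by atoms. For power-type fast diffusion, Brezis and Friedman (1983) found that point masses can fail to diffuse, and Pierre (1987) gave a capacity criterion for the initial measure.

Several of our tools have precedents. The scaling argument is that of Bénilan and Crandall (1981). Maximality of a potential is used to select weak Kähler–Ricci flows by Guedj and Zeriahi (2017) and Di Nezza and Lu (2017). Exponential estimates for potentials go back to Brezis and Merle (1991) in the plane, and to Bartolucci et al. (2005) under a Hausdorff measure bound. The loss of part of a measure under mollification, and the use of Jensen's inequality to control it, appear in Brezis et al. (2007). The average in (1.3) is an upper order-two density in the sense of Bedford and Fisher (1992).

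**Organization of the paper.** Section 2 defines weak solutions and lifetimes. Section 3 states the results. Section 4 collects estimates for (1.2) and for potentials. Section 5 constructs the flow from an arbitrary law. Section 6 proves the two theorems. The appendices contain the remaining proofs.

**Notation.** We write $\mathcal P$ for the Borel probability measures on $\mathbb R^d$, $|\lambda|$ for the mass of a measure $\lambda\ge0$, and $\lambda|_K$ for its restriction to $K$. Narrow convergence is convergence against bounded continuous functions, and ${\rm TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. Balls $B(x,r)$ are closed, $K_r$ is the closed $r$-neighborhood of $K$, and $\mathcal H^s$ is Hausdorff measure. The norms $\|\cdot\|_p$, uniform integrability and convergence in measure all refer to $\mu_{\rm d}$. The density of $N(0,\sigma^2I_d)$ is $\eta_\sigma$. The constant $C$ may change from line to line.

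## 2. Preliminaries

The following is in force everywhere except in Proposition 11.

**Assumption 1.** The dimension satisfies $d\ge2$, and the probability density $\rho_{\rm d}$ is positive and locally Lipschitz.

No moment bound, tail condition or functional inequality is required.

### 2.1 The GAN Flow for General Laws

Write $\nu=v\mu_{\rm d}+\nu^s$ for the Lebesgue decomposition of $\nu\in\mathcal P$. The optimal discriminator equals $1/(1+v)$ almost everywhere and vanishes $\nu^s$-a.e. With $w=\ln(1+v)$, the velocity in (1.1) is $-\nabla w/(2v)$. On the singular part the discriminator is at its minimum, and we set the velocity to zero. Theorem 8 shows that this convention agrees with the limit of regular flows.

**Definition 2.** A narrowly continuous curve $\nu_t=v_t\mu_{\rm d}+\nu_t^s$, $t\ge0$, in $\mathcal P$ is a *weak solution* if $w_t=\ln(1+v_t)$ is weakly differentiable for a.e. $t$, with
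$$\int_0^\infty\!\!\int\frac{|\nabla w_t|^2}{v_t}\,d\mu_{\rm d}\,dt<\infty\qquad(0/0:=0), \tag{2.1}$$
and its *potential* $W_t:=\frac12\int_0^tw_s\,ds$ satisfies, in distributions,
$$\operatorname{div}(\rho_{\rm d}\nabla W_t)=\nu_t-\nu_0\qquad\text{for all }t>0. \tag{2.2}$$

Since $\|v_s\|_1\le1$, the Cauchy–Schwarz and Jensen inequalities give
$$\|\nabla W_t\|_1\le C\sqrt t,\qquad e^{2W_t/t}\le\frac1t\int_0^t(1+v_s)\,ds\in L^1(\mu_{\rm d}). \tag{2.3}$$

**Remark 3.** Equation (2.2) is the continuity equation for the above velocity, and (2.1) says that the kinetic energy is finite. By the superposition principle (Ambrosio et al., 2005, Theorem 8.2.1), on each bounded time interval a weak solution is the flow of marginals of a process solving (1.1).

**Remark 4.** If $\nu_0$ is singular, the constant curve is a weak solution. This is the vanishing-gradient phenomenon. We will see that it is the limit of nearby flows only when $T=\infty$ $\nu_0$-a.e.

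### 2.2 The Lifetime of Singular Mass

For a finite measure $\lambda\ge0$ and $0\le r\le1$, set
$$N_r\lambda(x):=\frac1{\omega_d}\int_r^1\frac{\lambda(B(x,s))}{s^{d-1}}\,ds,\qquad \Theta_\lambda(x):=\limsup_{r\to0}\frac{N_r\lambda(x)}{\ln(1/r)}.$$
For a function $f\ge0$, $N_rf$ means $N_r(f\,dy)$. We have $N_r\lambda=\Gamma_r*\lambda$, where $\Gamma_0$ is the Green function of the unit ball with pole at the origin, extended by zero, and $\Gamma_r$ is $\Gamma_0$ capped at its value on $\{|y|=r\}$. For $r>0$, the kernel $\Gamma_r$ is continuous, compactly supported, and subharmonic on $\{|y|>r\}$.

**Definition 5.** The *lifetime* associated with $\nu_0\in\mathcal P$ is $T:=\Theta_{\nu_0}/\rho_{\rm d}$. With $t/0=\infty$ and $t/\infty=0$, put
$$\kappa_t:=(1-t/T)_+\,\nu_0\quad(t>0),\qquad\kappa_\infty:=\nu_0|_{\{T=\infty\}},\qquad m:=|\kappa_\infty|.$$

For Lebesgue-a.e. $x$ we have $\nu_0(B(x,r))=O(r^d)$, and so $T(x)=0$. Hence each $\kappa_t$ is singular.

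**Remark 6.** For Radon measures $\lambda$ and $\nu\ge0$, let $d\lambda/d\nu$ denote the density of the part of $\lambda$ that is absolutely continuous with respect to $\nu$. Besicovitch's theorem (Mattila, 1995, Chapter 2) states that $\lambda(B(x,r))/\nu(B(x,r))\to (d\lambda/d\nu)(x)$ as $r\to0$, for $\nu$-a.e. $x$. For finite nonnegative measures, it follows that
$$\Theta_\lambda=\frac{d\lambda}{d\nu}\,\Theta_\nu\qquad\nu\text{-a.e. on }\{d\lambda/d\nu>0\}. \tag{2.4}$$

**Example 7.** Let $\nu_0=\theta\,\mathcal H^{d-k}|_M$, where $M$ is a smooth submanifold of codimension $k$ and $\theta$ is continuous and positive. On $M$,
$$T=0\ \text{ if }k\le1,\qquad T=\frac{\theta}{2\pi\rho_{\rm d}}\ \text{ if }k=2,\qquad T=\infty\ \text{ if }k\ge3.$$
For $k=2$ we used that $\omega_d$ is $2\pi$ times the volume of the unit ball of $\mathbb R^{d-2}$. In that case $\kappa_t=(\theta-2\pi\rho_{\rm d}t)_+\mathcal H^{d-2}|_M$.

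### 2.3 Problem Formulation

Equation (1.2) generates a contraction semigroup $S_t$ on the nonnegative functions in $L^1(\mu_{\rm d})$ (Lemma 14). On bounded functions it is given by the exponential formula used by Huang and Zhang (2023). For $\nu_0\in\mathcal P$ and $\sigma>0$, define
$$v_0^\sigma:=\frac{\nu_0*\eta_\sigma}{\rho_{\rm d}},\qquad v_t^\sigma:=S_tv_0^\sigma,\qquad\nu_t^\sigma:=v_t^\sigma\mu_{\rm d}.$$
This is the GAN flow started from $G(Z)+\sigma\xi$, with $\xi$ an independent standard Gaussian. Our task is to describe it for small $\sigma$ and large $t$.

## 3. Main Results and Contributions

**Theorem 8.** *Let $\nu_0\in\mathcal P$ be arbitrary.*

*(i) There is a weak solution $(\nu_t)$ starting at $\nu_0$ such that, for every $t>0$,*
$$\nu_t=v_t\,\mu_{\rm d}+(1-t/T)_+\,\nu_0,$$
*and such that $\nu_t^\sigma\to\nu_t$ narrowly and $v_t^\sigma\to v_t$ in measure as $\sigma\to0$.*

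*(ii) Every weak solution $(\nu'_t)$ starting at $\nu_0$ satisfies $\nu'_t\ge\kappa_t$ and $W'_t\le W_t$ for all $t>0$. Thus $(\nu_t)$ is the unique weak solution with the largest potential.*

*(iii) As $t\to\infty$, $\nu_t\to\kappa_\infty+(1-m)\mu_{\rm d}$ in total variation.*

*In particular, $\nu_t\to\mu_{\rm d}$ if and only if $\Theta_{\nu_0}<\infty$ $\nu_0$-a.e. If this condition fails, no weak solution converges to $\mu_{\rm d}$, even narrowly.*

The data density affects the speed of release, but it does not affect which mass is released. The proof, completed in Section 6, works unchanged if $\eta_\sigma$ is replaced by any probability densities converging narrowly to $\delta_0$.

### 3.1 Connection to Generators

**Corollary 9.** *Let $Z$ have a density on $\mathbb R^n$, and let $G:\mathbb R^n\to\mathbb R^d$ be $C^\infty$ on an open set that contains $Z$ almost surely. If $\nu_0$ is the law of $G(Z)$, then*
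$$\lim_{t\to\infty}{\rm TV}(\nu_t,\mu_{\rm d})=\mathbb P\big(\operatorname{rank}\nabla G(Z)\le d-3\big).$$

This covers networks with smooth or ReLU activations. If $n\le d-3$, the limiting flow does not move at all.

*Proof.* By Theorem 8(iii), the limit is $m$. For $d=2$ we have $\Theta_{\nu_0}\le1/(2\pi)$, so both sides vanish. Let $d\ge3$.

Suppose the rank is at least $d-2$ at some point. On a neighborhood $V$ of that point, $p\circ G$ is a submersion for some coordinate projection $p:\mathbb R^d\to\mathbb R^{d-2}$. Put $\lambda=\mathbb P(G(Z)\in\cdot\,,Z\in V)\le\nu_0$. The image $p_\#\lambda$ has a Lebesgue density, so
$$\lambda(B(x,r))\le p_\#\lambda(B(px,r))=O(r^{d-2})\qquad\text{for }\lambda\text{-a.e. }x.$$
Thus $\Theta_\lambda<\infty$, and by (2.4) also $\Theta_{\nu_0}<\infty$, $\lambda$-a.e. Countably many such $V$ cover the set where the rank is at least $d-2$.

Now let $E$ be the image of the set where the rank is at most $d-3$. For a $C^\infty$ map, the image of the set of rank at most $j$ has Hausdorff dimension at most $j$ (Federer, 1969, 3.4.3). Hence $\mathcal H^{d-5/2}(E)=0$. For $r\le1/2$ we have $\nu_0(B(x,r))\le Cr^{d-2}N_r\nu_0(x)$. So $\{\Theta_{\nu_0}<\infty\}$ is covered by the sets
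$$E_i=\{x:\nu_0(B(x,r))\le i\,r^{d-5/2}\text{ for all }r\le1\},\qquad i\in\mathbb N.$$
Covering $E\cap E_i$ by small sets gives $\nu_0(E\cap E_i)\le Ci\,\mathcal H^{d-5/2}(E)=0$. Thus $T=\infty$ $\nu_0$-a.e. on $E$. ∎

### 3.2 Implication for the Training Time

For each fixed $\sigma>0$ the flow does reach $\mu_{\rm d}$ (Lemma 14(iv)). The next result says how long this takes beyond codimension two.

**Theorem 10.** *Let $\nu_0=\theta\,\mathcal H^{d-k}|_M\in\mathcal P$, where $M$ is a smooth embedded submanifold of codimension $k\ge3$. Put*
$$t_\sigma:=\frac{\sigma^{2-k}}{\ln(1/\sigma)},\qquad\tau_*(x):=\frac{2\,\theta(x)}{k(k-2)(2\pi)^{k/2}\rho_{\rm d}(x)}.$$
*Let $\chi_k^2$ be a chi-squared variable with $k$ degrees of freedom. For every $\tau>0$,*
$$\lim_{\sigma\to0}{\rm TV}\big(\nu^\sigma_{\tau t_\sigma},\mu_{\rm d}\big)=\int\mathbb P\Big(\chi^2_k\le2\ln\frac{\tau_*(x)}\tau\Big)\,\nu_0(dx). \tag{3.1}$$

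For a collapse to one point $x$, we have $k=d$ and $\theta=1$. The limiting curve then decreases from $1$ to $0$ and first vanishes at $\tau_*(x)$. Recovery thus takes a time of order $\sigma^{-(d-2)}/\ln(1/\sigma)$.

### 3.3 Two Remedies

*Instance noise* (Sønderby et al., 2017; Arjovsky and Bottou, 2017) perturbs both real and generated samples at every step. With an optimal discriminator, the generated samples then have velocity
$$b_t=\frac12\nabla\eta_\sigma*\ln\Big(1+\frac{\mu_{\rm d}*\eta_\sigma}{\nu_t*\eta_\sigma}\Big). \tag{3.2}$$
This makes sense when both laws are singular. The exponent $k-2$ appears again, with codimension now measured relative to the data.

**Proposition 11.** *Let $\mu_{\rm d}\in\mathcal P$ be arbitrary. Let $K$ be compact, with $\mu_{\rm d}(K_r)\le C_0r^k$ for all $r>0$ and some $k>2$. Let $\sigma\le1/2$, and let $(\nu_t)$ be a narrowly continuous solution in $\mathcal P$ of $\partial_t\nu+\operatorname{div}(b\nu)=0$, with $b$ as in (3.2) and $\nu_0(K)=1$. Then*
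$$\nu_t(K_\sigma)\ge1-C\,t\,\sigma^{k-2}\big(\ln(1/\sigma)\big)^{(k+1)/2},\qquad C=C(d,k,C_0).$$

The *non-saturating loss* (Goodfellow et al., 2014) lets the generator descend $-\ln D$ in place of $\ln(1-D)$. The velocity becomes $-\frac12\nabla\ln(1+v)$, and (1.2) becomes
$$\partial_tv=\tfrac12\mathcal L\big(v-\ln(1+v)\big). \tag{3.3}$$

**Proposition 12.** *For any $\nu_0\in\mathcal P$, let $\hat\nu^\sigma_t$ be the flow of (3.3) started at $\nu_0*\eta_\sigma$. Then*
$$\lim_{t\to\infty}\ \sup_{0<\sigma\le1}{\rm TV}(\hat\nu_t^\sigma,\mu_{\rm d})=0.$$

Both propositions are proved in Appendix A. All the results above concern the idealized dynamics, with continuous time, an optimal discriminator and freely moving samples. They make no claim about the additional effects of finite networks or finite samples.

## 4. The Nonlinear Fokker–Planck Equation

### 4.1 Preparations

We write $\mathcal LH\ge g$ when $\operatorname{div}(\rho_{\rm d}\nabla H)\ge g\rho_{\rm d}$ in distributions. If $H\in W^{1,1}_{\rm loc}$ and $\operatorname{div}(\rho_{\rm d}\nabla H)=\lambda$ is a Radon measure, then
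$$\Delta H=\rho_{\rm d}^{-1}\lambda-\nabla\ln\rho_{\rm d}\cdot\nabla H. \tag{4.1}$$
To see this, test with $\varphi/\rho_{\rm d}$. Compactly supported Lipschitz test functions are admissible, since their mollifications converge uniformly, with gradients converging boundedly a.e.

**Lemma 13.** *If $H\in W^{1,1}_{\rm loc}$, $|\nabla H|,g\in L^1(\mu_{\rm d})$ and $\mathcal LH\ge g$, then $\int_{\{H>0\}}g\,d\mu_{\rm d}\le0$.*

*Proof.* Kato's inequality (Ponce, 2016, Chapter 6) states that $\Delta H\ge F\in L^1_{\rm loc}$ implies $\Delta H_+\ge1_{\{H>0\}}F$. By (4.1) and $\nabla H_+=1_{\{H>0\}}\nabla H$, we get $\mathcal LH_+\ge1_{\{H>0\}}g$. Test with $\chi(\cdot/R)$, where $\chi\ge0$ is a cutoff equal to one near the origin, and let $R\to\infty$. ∎

Equations (1.2) and (3.3) both have the form $\partial_tv=\frac12\mathcal L\Phi(v)$. To each we attach a convex decreasing function $\beta\le0$ and the strictly increasing function $q(v)=\int_0^v\sqrt{\beta''\Phi'}$, as follows.

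- For (1.2), take $\beta(v)=v\ln v-(1+v)\ln(1+v)$. Then $q(v)=2\arctan\sqrt v$.
- For (3.3), take $\beta(v)=-v^{1-1/d}$. Then $q(v)$ is comparable to $v^{(d-1)/(2d)}$ for large $v$.

The next lemma uses standard semigroup arguments and is proved in Appendix B.

**Lemma 14.** *In either case there is a strongly continuous semigroup $S_t$ on the nonnegative functions in $L^1(\mu_{\rm d})$ with the following properties, where $v_t=S_tf$.*

*(i) $S_t$ preserves integrals, fixes constants, and satisfies $\|(S_tf-S_tg)_+\|_1\le\|(f-g)_+\|_1$.*

*(ii) $\int\varphi\,(v_t-f)\,d\mu_{\rm d}=\frac12\int_0^t\!\int\Phi(v_s)\,\mathcal L\varphi\,d\mu_{\rm d}\,ds$ for $\varphi\in C_c^\infty$.*

*(iii) If $\|f\|_1\le1$, then $\int_0^\infty\|\nabla q(v_t)\|_2^2\,dt\le4$.*

*(iv) If $(f_j)$ is uniformly integrable, $\|f_j\|_1\le1$ and $t_j\to\infty$, then $\|S_{t_j}f_j-\int f_j\,d\mu_{\rm d}\|_1\to0$.*

*(v) For (1.2), $(1+v_t)/t$ is nonincreasing in $t$.*

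From here to the end of Section 6, $S_t$ is the semigroup of (1.2). Let $\|f\|_1\le1$, and define $w_t$ and $W_t$ from $v_t=S_tf$ as in Definition 2. The chain rule, applied to truncations of $v$, gives $\nabla w=\sqrt v\,\nabla q(v)$. So (iii) yields (2.1), and with (ii) we get
$$\mathcal LW_t=v_t-f,\qquad\|\nabla W_t-\nabla W_s\|_1\le\sqrt{|t-s|}. \tag{4.2}$$
Property (v) reads
$$w_s\ge w_t+\ln(s/t),\qquad0<s\le t. \tag{4.3}$$
Integrating over $s\in(0,t)$ gives
$$1+v_t\le\exp(1+2W_t/t). \tag{4.4}$$
This leads to a criterion for an initial concentration to have dissolved by a given time.

**Lemma 15.** *Let $f_j\ge0$ be supported in a common compact set, with $\|f_j\|_1\le1$, and let $t_j>0$. If the functions $\exp(2N_0f_j/t_j)$ are uniformly integrable, then so are the functions $S_{t_j}f_j$.*

*Proof.* Let $\phi=\chi\Gamma_0$, where $0\le\chi\le1$ is smooth, supported in $B(0,1/2)$, and equal to one near the origin. Then $\Delta\phi=-\delta_0+\psi$ with $\psi\in C_c^\infty$. Also $\nabla\phi\in L^p(dy)$ for a fixed $p\in(1,d/(d-1))$. The function $U_j=\phi*f_j$ satisfies $0\le U_j\le N_0f_j$ and
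$$\mathcal LU_j=-f_j+h_j,\qquad h_j:=\psi*f_j+\nabla\ln\rho_{\rm d}\cdot(\nabla\phi*f_j).$$
The $h_j$ are supported in a fixed compact set, and Young's inequality gives $\|h_j\|_p\le C$.

Write $u_j=S_{t_j}f_j$, and let $W^j$ be the potential of this flow at time $t_j$. For $A>0$, set $H_j=W^j-U_j-At_j$. By (4.2), $\mathcal LH_j=u_j-h_j$. Since $\|W^j\|_1\le t_j/2$, we have $\mu_{\rm d}(H_j>0)\le1/(2A)$. Lemma 13 and Hölder's inequality give
$$\int_{\{H_j>0\}}u_j\,d\mu_{\rm d}\le\int_{\{H_j>0\}}|h_j|\,d\mu_{\rm d}\le CA^{-(1-1/p)}.$$
On $\{H_j\le0\}$, (4.4) gives $u_j\le e^{1+2A}\exp(2N_0f_j/t_j)$. So $(u_j)$ is within $CA^{-(1-1/p)}$ in $L^1$ of a uniformly integrable family. Let $A\to\infty$. ∎

### 4.2 Exponential Integrability of Potentials

The next two lemmas show that the threshold is $\Theta=2$.

**Lemma 16.** *Suppose that $U,e^U\in L^1_{\rm loc}$ and that $\lambda=-\Delta U$ is a signed Radon measure. Let $\nu\ge0$ be a finite singular measure, and put $g=d\lambda/d\nu$. Then $g\,\Theta_\nu\le2$ $\nu$-a.e. on $\{g>0\}$.*

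*Proof.* Write $B_r=B(x,r)$. By Remark 6, for $\nu$-a.e. $x$,
$$\frac{\lambda(B_r)}{\nu(B_r)}\to g(x),\qquad\frac1{\nu(B_r)}\int_{B_r}e^U\,dy\to0.$$
Fix such an $x$ with $g(x)>0$. There is $r_0\in(0,1)$ such that $\lambda(B_r)\ge2d\int_{B_r}e^Udy$ for $r\le r_0$.

Let $u(r)$ be the mean of $U$ over $\partial B_r$. Testing $-\Delta U=\lambda$ with radial functions shows that $u$ has a locally Lipschitz version on $(0,\infty)$, with
$$-u'(r)=\frac{\lambda(B_r)}{\omega_dr^{d-1}}. \tag{4.5}$$
In particular $u$ decreases on $(0,r_0]$. For $r\le r_0$, Jensen's inequality on spheres gives
$$\int_{B_r}e^Udy\ge\omega_d\int_0^re^{u(s)}s^{d-1}ds\ge\frac{\omega_d}d\,r^de^{u(r)}.$$
Hence $-u'\ge2re^u$, that is, $(e^{-u})'\ge2r$. As $e^{-u}\ge0$, integration from $0$ gives $u(r)\le2\ln(1/r)$.

On the other hand, for $0<g'<g(x)$, integrating (4.5) gives $u(r)\ge g'N_r\nu(x)-C$ for small $r$. Divide by $\ln(1/r)$, let $r\to0$, and then let $g'\uparrow g(x)$. ∎

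**Lemma 17.** *Let $\lambda\ge0$ be finite, with $\Theta_\lambda\le2$ $\lambda$-a.e., and let $0<\alpha<1$. There is an increasing sequence of compact sets $K$, whose union carries $\lambda$, for each of which*
$$\int\big(e^{\alpha N_0(\lambda|_K)}-1\big)\,dy<\infty.$$

*Proof.* **Step 1: a maximum principle for truncated potentials.** Let $\nu\ge0$ be a finite measure on a compact set $K$. We claim that for each integer $\ell\ge2$ and $0<r\le1$,
$$\sup_{\mathbb R^d}N_r\nu\le\frac{1+c/\ell}{1-1/\ell}\,\Lambda,\qquad\Lambda:=|\nu|+\sup_KN_{2^{-\ell^2}r}\,\nu, \tag{4.6}$$
where $c$ depends only on $d$.

Suppose $|y-x|\le\varepsilon\le1/2$. Then $B(y,s)\subset B(x,s+\varepsilon)$. Also $(s-\varepsilon)^{1-d}\le s^{1-d}(1+C\varepsilon/s)$ for $s\ge2\varepsilon$. Shifting the variable of integration therefore gives
$$N_\varepsilon\nu(y)\le N_\varepsilon\nu(x)+e_\varepsilon(x),\qquad e_\varepsilon(x):=C_d\,\varepsilon\Big(|\nu|+\int_\varepsilon^1\frac{\nu(B(x,s))}{s^d}\,ds\Big). \tag{4.7}$$
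Put $r_i=2^{-i}r$ for $1\le i\le\ell^2$. Since $\sum_ir_i1_{\{r_i\le s\}}\le2s$, we have $\sum_ie_{r_i}\le c\Lambda$ on $K$. Each point of $K$ thus belongs to at least $\ell^2-\ell$ of the compact sets
$$K^i:=\{x\in K:e_{r_i}(x)\le c\Lambda/\ell\}.$$
By (4.7), $N_{r_i}(\nu|_{K^i})\le(1+c/\ell)\Lambda$ on the $r_i$-neighborhood of $K^i$. This potential is continuous, compactly supported, and subharmonic outside that neighborhood. The bound therefore holds on all of $\mathbb R^d$. Consequently
$$(\ell^2-\ell)\,N_r\nu\le\sum_iN_{r_i}(\nu|_{K^i})\le\ell^2(1+c/\ell)\Lambda,$$
which is (4.6).

**Step 2: integration.** Choose $2<a<a'<2/\alpha$. For $j\in\mathbb N$, let
$$K=\{x:|x|\le j,\ N_r\lambda(x)\le a\ln(1/r)+j\text{ for all }0<r\le1\}.$$
These sets are compact, they increase with $j$, and their union carries $\lambda$. Put $\nu=\lambda|_K$. By (4.6) with a large fixed $\ell$, we have $N_r\nu\le a'\ln(1/r)+C$ everywhere, for all $0<r\le1$. Since $N_1\nu=0$,
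$$e^{\alpha N_0\nu(y)}-1=\alpha\int_0^1e^{\alpha N_r\nu(y)}\frac{\nu(B(y,r))}{\omega_dr^{d-1}}\,dr.$$
Now $\int\nu(B(y,r))\,dy=|\nu|\omega_dr^d/d$. The integral over $y$ is thus at most $C\int_0^1r^{1-\alpha a'}dr$, which is finite. ∎

## 5. Solutions from an Arbitrary Initial Law

### 5.1 The Mass that Stays and the Mass that Leaves

**Proposition 18.** *Let $t>0$ and $\nu\in\mathcal P$. Suppose that $W\in W^{1,1}_{\rm loc}$, $e^{2W/t}\in L^1_{\rm loc}$, and $\operatorname{div}(\rho_{\rm d}\nabla W)=\nu-\nu_0$. Then $\nu\ge\kappa_t$.*

*Proof.* Let $\zeta=d\nu/d\nu_0^s$ and $U=2W/t$. By (4.1), $-\Delta U$ differs from $\frac2{t\rho_{\rm d}}(\nu_0-\nu)$ by a locally integrable function. Its density with respect to $\nu_0^s$ is therefore $2(1-\zeta)/(t\rho_{\rm d})$. By (2.4), $\Theta_{\nu_0^s}=\Theta_{\nu_0}=\rho_{\rm d}T$ $\nu_0^s$-a.e. Lemma 16 now gives $(1-\zeta)T\le t$ $\nu_0^s$-a.e. on $\{\zeta<1\}$. Hence $\zeta\ge(1-t/T)_+$. Since $T=0$ Lebesgue-a.e., we conclude that $\nu\ge\zeta\nu_0^s\ge\kappa_t$. ∎

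By (2.3), this applies to every weak solution.

**Proposition 19.** *Let $t>0$ and $\sigma_j\to0$. If $v_t^{\sigma_j}\to\bar v$ in measure, then $\int\bar v\,d\mu_{\rm d}\ge1-|\kappa_t|$.*

*Proof.* Put $\nu^*=\nu_0-\kappa_t=\min(1,t/T)\,\nu_0$. Fix a ball $B$ and $\alpha\in(0,1)$, and let $\lambda=\frac2{t\rho_{\rm d}}\nu^*|_B$. By (2.4),
$$\Theta_\lambda=\frac{2T}t\min(1,t/T)\le2\qquad\lambda\text{-a.e.}$$
Take one of the sets $K$ from Lemma 17. Choose $\delta>0$ such that $\alpha\rho_{\rm d}(y)\le\rho_{\rm d}(x)$ whenever $x\in K$ and $|y-x|\le\delta$. Define
$$f_j:=\frac{\alpha t}2\,(\lambda|_K)*\big(\eta_{\sigma_j}1_{B(0,\delta)}\big).$$
The choice of $\delta$ gives $f_j\le v_0^{\sigma_j}$. Continuity of $\rho_{\rm d}$ gives $\int f_j\,d\mu_{\rm d}\to\alpha\nu^*(B\cap K)$. By Jensen's inequality,
$$0\le e^{2N_0f_j/t}-1\le\big(e^{\alpha N_0(\lambda|_K)}-1\big)*\eta_{\sigma_j}.$$
The right side converges in $L^1(dy)$, and the middle term vanishes outside a fixed compact set. By Lemma 15, the functions $S_tf_j$ are uniformly integrable.

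Since $v_t^{\sigma_j}\ge S_tf_j$, for every $A>0$,
$$\int\bar v\,d\mu_{\rm d}\ge\lim_j\int\min(v_t^{\sigma_j},A)\,d\mu_{\rm d}\ge\alpha\nu^*(B\cap K)-\sup_j\|(S_tf_j-A)_+\|_1.$$
Let $A\to\infty$. Then let $K$ increase, $\alpha\uparrow1$, and $B\uparrow\mathbb R^d$, in this order. ∎

### 5.2 Existence and Uniqueness

**Proposition 20.** *Every sequence $\sigma_j\to0$ has a subsequence along which the assertions of Theorem 8(i) hold for some weak solution. This solution satisfies (4.3), and*
$$v_t\ge S_{t-s}v_s,\qquad0<s<t. \tag{5.1}$$

*Proof.* Write $v^j,\nu^j$ for $v^{\sigma_j},\nu^{\sigma_j}$.

**Step 1: compactness.** By (4.2),
$$\Big|\int\varphi\,d(\nu_t^j-\nu_s^j)\Big|\le\|\nabla\varphi\|_\infty\sqrt{|t-s|},\qquad\varphi\in C_c^\infty.$$
Applied to large cutoffs, this gives tightness on bounded time intervals. By the Arzelà–Ascoli theorem, a subsequence converges narrowly, at every $t$, to a narrowly continuous curve $(\nu_t)$ in $\mathcal P$ starting at $\nu_0$.

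The discriminators $D^j=1/(1+v^j)=\cos^2(q(v^j)/2)$ take values in $[0,1]$. Their spatial gradients are bounded in $L^2(dt\otimes\mu_{\rm d})$ by Lemma 14(iii). By Lemma 14(v), $tD^j_t$ is nondecreasing in $t$. So $tD^j$ is bounded in $BV_{\rm loc}((0,\infty)\times\mathbb R^d)$. Along a further subsequence, $v^j\to v$ a.e. in space and time. Fatou's lemma gives $\|v_t\|_1\le1$ for a.e. $t$.

The bound in Lemma 14(iii) passes to the limit, so $w=\ln(1+v)$ satisfies (2.1). Since $\ln(1+v)\le\sqrt v$, the functions $\ln(1+v^j)$ are bounded in $L^2(dt\otimes\mu_{\rm d})$ on bounded time intervals, and so converge to $w$ in $L^1$ there. Passing to the limit in Lemma 14(ii) gives (2.2), with $W$ built from $v$. The bounds (2.3) hold as well.

**Step 2: identification.** Let $I$ be the set of $t>0$ at which $v_t^j$ converges in measure, and call the limit $v_t$. The set $I$ has full measure. Fix $t\in I$. Fatou's lemma gives $\nu_t\ge v_t\mu_{\rm d}$, and Proposition 18 gives $\nu_t\ge\kappa_t$. These two measures are mutually singular, so $\nu_t\ge v_t\mu_{\rm d}+\kappa_t$. By Proposition 19, the right side has mass at least one. Therefore
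$$\nu_t=v_t\mu_{\rm d}+\kappa_t,\qquad\|v_t\|_1=1-|\kappa_t|\qquad(t\in I).$$

Now let $t>0$ be arbitrary, and take $s<t<s'$ with $s,s'\in I$. By Lemma 14(v),
$$\frac t{s'}(1+v^j_{s'})\le1+v_t^j\le\frac ts(1+v_s^j).$$
The outer terms converge in measure. Their limits differ in $L^1$ by $\frac ts(2-|\kappa_s|)-\frac t{s'}(2-|\kappa_{s'}|)$. This tends to zero as $s,s'\to t$, because $|\kappa_s|$ is continuous on $(0,\infty)$. So $(v_t^j)$ is Cauchy in measure, and $I=(0,\infty)$. Thus $(\nu_t)$ is a weak solution of the stated form.

Inequality (4.3) passes to the limit. Finally, $v_t^j\ge S_{t-s}\min(v_s^j,v_s)$, and $\min(v_s^j,v_s)\to v_s$ in $L^1$. This proves (5.1). ∎

The next proof replaces time by a sum of exponential variables, as in the Post–Widder formula. This turns any weak solution into a subsolution of an implicit Euler scheme.

**Proposition 21.** *Let $(\nu_t)$ be a solution from Proposition 20, and let $(\nu'_t)$ be any weak solution starting at $\nu_0$. Then $W'_t\le W_t$ a.e., for every $t>0$.*

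*Proof.* Fix $t>0$ and $N\in\mathbb N$, and put $h=t/N$. Let $\tau_0=0$, and let $\tau_i$ be a sum of $i$ independent exponential variables of mean $h$. Define
$$V_i:=\mathbb E\,W'_{\tau_i},\qquad\bar v_i:=\mathbb E\,v'_{\tau_i}.$$
By (2.3), $|\nabla V_i|\in L^1(\mu_{\rm d})$. For an exponential variable $\epsilon$ of mean $h$ and a nondecreasing absolutely continuous $F$, we have $\mathbb E[F(s+\epsilon)-F(s)]=h\,\mathbb EF'(s+\epsilon)$. With the concavity of the logarithm, this gives
$$\tfrac2h(V_i-V_{i-1})=\mathbb E\ln(1+v'_{\tau_i})\le\ln(1+\bar v_i). \tag{5.2}$$
By (4.3) and $\int_{i-1}^i\ln(s/i)\,ds\ge-1/i$,
$$\tfrac2h\big(W_{ih}-W_{(i-1)h}\big)\ge\ln(1+v_{ih})-1/i. \tag{5.3}$$
Set $H_i=V_i-W_{ih}-\frac h2\sum_{l=1}^i1/l$, so that $H_0=0$. Subtracting (5.3) from (5.2) yields
$$\tfrac2h(H_i-H_{i-1})\le\ln(1+\bar v_i)-\ln(1+v_{ih}). \tag{5.4}$$

Proposition 18 gives $\nu'_s\ge v'_s\mu_{\rm d}+\kappa_s$. The function $s\mapsto(1-s/T)_+$ is convex on $(0,\infty)$, so $\mathbb E\kappa_{\tau_i}\ge\kappa_{ih}$. Hence, by (2.2),
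$$\operatorname{div}(\rho_{\rm d}\nabla H_i)=\mathbb E\nu'_{\tau_i}-\nu_{ih}\ge(\bar v_i-v_{ih})\mu_{\rm d}.$$
Lemma 13 then gives $\int_{\{H_i>0\}}(\bar v_i-v_{ih})\,d\mu_{\rm d}\le0$. If $H_{i-1}\le0$, the integrand is strictly positive on $\{H_i>0\}$ by (5.4), so this set is null. By induction,
$$V_N\le W_t+\frac{t(1+\ln N)}{2N}.$$
Finally, $\|V_N-W'_t\|_1\le\frac12\mathbb E|\tau_N-t|\le t/(2\sqrt N)$. Let $N\to\infty$. ∎

## 6. Convergence to the Data Distribution

### 6.1 Proof of Theorem 8

By Proposition 21, any two limits from Proposition 20 have the same potential. By (2.2) they are the same curve, and so they have the same densities $v_t$. The whole family therefore converges, which proves (i). Part (ii) follows from Propositions 18 and 21.

For (iii), dominated convergence gives $\kappa_t\to\kappa_\infty$ in total variation. Fix $s>0$. By (5.1) and Lemma 14(iv), $v_t\ge S_{t-s}v_s$, and the right side tends to $1-|\kappa_s|$ in $L^1$. Since $\|v_t\|_1\le1-m$,
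$$\limsup_{t\to\infty}\|v_t-(1-m)\|_1\le2\limsup_{t\to\infty}\|(1-m-v_t)_+\|_1\le2(|\kappa_s|-m).$$
Letting $s\to\infty$ proves (iii).

If $m>0$, every weak solution dominates the nonzero singular measure $\kappa_\infty$ at all times. So does any narrow limit of it, and such a limit cannot be $\mu_{\rm d}$. ∎

### 6.2 Proof of Theorem 10

Convolution and the flow both contract total variation. The right side of (3.1) is continuous under $L^1$ convergence of $\theta$. We may therefore assume $\theta\in C_c(M)$. Fix a compact neighborhood $M_0$ of its support in $M$.

Let $\xi$ be a standard Gaussian in $\mathbb R^k$, and put
$$\gamma(r):=(2\pi)^{-k/2}e^{-r^2/2},\qquad R_\tau(x):=\big(2\ln(\tau_*(x)/\tau)\big)_+^{1/2}.$$
The right side of (3.1) is $P(\tau):=\int\mathbb P(|\xi|\le R_\tau(x))\,\nu_0(dx)$, which is continuous in $\tau$. The definition of $\tau_*$ gives
$$\frac{\theta\,\gamma(R_\tau)}{(k-2)\rho_{\rm d}}=\frac k2\min(\tau,\tau_*). \tag{6.1}$$

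We use tubular coordinates $y=x+\sigma u$, with $x\in M_0$ and $u$ normal to $M$ at $x$. Replacing $M$ by its tangent plane at scale $\sigma$ shows that, uniformly for $x\in M_0$ and bounded $u$,
$$\sigma^kv_0^\sigma(y)=\frac{\theta(x)}{\rho_{\rm d}(x)}\gamma(|u|)+o(1),\qquad dy=(1+o(1))\,\sigma^k\,du\,\mathcal H^{d-k}(dx). \tag{6.2}$$

**Step 1: the lower bound.** On $\mathbb R^k$, let $\psi_0(u)=\min(1,|u|^{2-k})$. Let $\psi$ be a radial mollification, at a small scale, of $(\psi_0-\varepsilon)_+$. Then $\psi$ has compact support, is constant near the origin, and satisfies
$$0\le\psi\le1,\qquad\int(\Delta\psi)_-\,du\le(k-2)\omega_k.$$
Take a smooth function $R>0$ on $M$, and a smooth cutoff $0\le\zeta\le1$ supported in the interior of $M_0$ and equal to one on the support of $\theta$. For small $\sigma$, the function $\varphi(x+\sigma u):=\zeta(x)\psi(u/R(x))$ is a test function, and
$$\mathcal L\varphi=\sigma^{-2}\zeta R^{-2}(\Delta\psi)(u/R)+O(\sigma^{-1}).$$

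Let $f=v_0^\sigma1_{\operatorname{supp}\varphi}$ and $t=\tau t_\sigma$. Since $f\le C\sigma^{-k}$, Lemma 14(i) gives $S_sf\le C\sigma^{-k}$ for all $s$. The potential of this flow thus satisfies
$$0\le W_t\le\sigma^{2-k}\big(k\tau/2+o(1)\big).$$
By comparison and Lemma 14(ii),
$$\int\varphi\,d\nu_t^\sigma\ge\int\varphi f\,d\mu_{\rm d}-\|W_t\|_\infty\int(\mathcal L\varphi)_-\,d\mu_{\rm d}.$$
As $0\le\varphi\le1$ and $\int\varphi\,d\mu_{\rm d}\to0$, (6.2) yields
$$\liminf_{\sigma\to0}{\rm TV}(\nu_t^\sigma,\mu_{\rm d})\ge\int_{M_0}\Big(\theta\,\mathbb E\psi(\xi/R)-\frac{k\tau}2(k-2)\omega_k\rho_{\rm d}R^{k-2}\Big)d\mathcal H^{d-k}.$$
Let $\psi\to\psi_0$, and note that
$$\mathbb E\psi_0(\xi/R)=\mathbb P(|\xi|\le R)+\omega_kR^{k-2}\gamma(R).$$
Now let $R\to R_\tau$ uniformly on $M_0$. Where $R_\tau>0$, the two terms containing $R_\tau^{k-2}$ cancel by (6.1). Where $R_\tau=0$, both vanish. The lower bound becomes $P(\tau)$.

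**Step 2: the potential of the outer layer.** Fix $0<\tau'<\tau''<\tau$ and $A>0$. Let $f_\sigma$ be the restriction of $v_0^\sigma$ to
$$\{x+\sigma u:x\in M_0,\ R_{\tau'}(x)\le|u|\le A\}.$$
We claim that
$$\limsup_{\sigma\to0}\ \sigma^{k-2}\sup N_0f_\sigma\le k\tau'/2. \tag{6.3}$$
The bound $\nu_0(B(y,s))\le Cs^{d-k}$ is preserved by convolution. Hence $\int_{B(y,s)}f_\sigma\le Cs^{d-k}$, and so
$$N_rf_\sigma\le Cr^{2-k},\qquad0<r\le1. \tag{6.4}$$
Taking $r=L\sigma$ with $L$ large, it suffices to prove (6.3) for $N_0f_\sigma-N_{L\sigma}f_\sigma$, with $L$ fixed. This function vanishes at distance more than $(L+A)\sigma$ from $M_0$.

Consider points $x_\sigma+\sigma z_\sigma$, with $x_\sigma\in M_0$ and $|z_\sigma|\le L+A$. Pass to a subsequence along which $x_\sigma\to x$ and $z_\sigma$ converges. The functions $z\mapsto\sigma^kf_\sigma(x_\sigma+\sigma z)$ are uniformly bounded. By (6.2), their upper limit is a.e. at most $F(|z^\perp|)$, where $z^\perp$ is the component normal to $M$ at $x$ and
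$$F(r)=\frac{\theta(x)}{\rho_{\rm d}(x)}\gamma(r)1_{\{r\ge R_{\tau'}(x)\}}.$$
By Fatou's lemma, the upper limit of $\sigma^{k-2}(N_0f_\sigma-N_{L\sigma}f_\sigma)$ at these points is at most the supremum of the Newtonian potential of $F(|z^\perp|)$. Integrating out the tangential variables leaves the Newtonian potential in $\mathbb R^k$ of a nonnegative radial function. That potential is largest at the origin, where it equals
$$\frac1{k-2}\int_0^\infty F(r)\,r\,dr=\frac{\theta(x)\gamma(R_{\tau'}(x))}{(k-2)\rho_{\rm d}(x)}\le\frac{k\tau'}2$$
by (6.1). This proves (6.3).

**Step 3: the upper bound.** Put $E_\sigma=\exp(2N_0f_\sigma/(\tau''t_\sigma))$. By (6.3), $E_\sigma\le\sigma^{-k\tau'/\tau''+o(1)}$. The points within $\sigma\ln(1/\sigma)$ of the support of $f_\sigma$ form a set of measure $O(\sigma^k\ln^k(1/\sigma))$. The integral of $E_\sigma$ over this set therefore tends to zero. At all other points, (6.4) gives $\ln E_\sigma\le C(\ln(1/\sigma))^{3-k}\le C$.

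Thus $(E_\sigma)$ is uniformly integrable along any sequence $\sigma\to0$. By Lemma 15, so is $(S_{\tau''t_\sigma}f_\sigma)$. Since $(\tau-\tau'')t_\sigma\to\infty$, Lemma 14(iv) gives
$$\Big\|S_{\tau t_\sigma}f_\sigma-\int f_\sigma\,d\mu_{\rm d}\Big\|_1\to0.$$
We have ${\rm TV}(\nu_t^\sigma,\mu_{\rm d})=\|(1-v_t^\sigma)_+\|_1$ and $v_t^\sigma\ge S_tf_\sigma$. With (6.2), this yields
$$\limsup_{\sigma\to0}{\rm TV}(\nu^\sigma_{\tau t_\sigma},\mu_{\rm d})\le1-\lim_{\sigma\to0}\int f_\sigma\,d\mu_{\rm d}\le P(\tau')+\mathbb P(|\xi|>A).$$
Let $A\to\infty$ and $\tau'\uparrow\tau$. ∎

## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 11

Choose a smooth $0\le\varphi\le1$, equal to one on $K$ and supported in $K_\sigma$, with $|\nabla\varphi|\le C/\sigma$. The continuity equation gives
$$\nu_t(K_\sigma)\ge1-\frac C\sigma\int_0^t\!\int_{K_\sigma}|b_s|\,d\nu_s\,ds.$$
Fix $s$ with $\lambda:=\nu_s|_{K_\sigma}\ne0$. Put $p=\mu_{\rm d}*\eta_\sigma$ and $g=\lambda*\eta_\sigma\le\nu_s*\eta_\sigma$. By (3.2),
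$$\int|b_s|\,d\lambda\le\frac1{2\sigma}\iint\frac{|x-y|}\sigma\,\eta_\sigma(x-y)\ln\Big(1+\frac{p(y)}{g(y)}\Big)\lambda(dx)\,dy.$$
Let $A=\sqrt{8k\ln(1/\sigma)}$, and let $\xi$ be a standard Gaussian in $\mathbb R^d$. Since $g\ln(1+p/g)\le p$, the region $|x-y|\le A\sigma$ contributes to the double integral at most
$$A\int_{K_{(A+1)\sigma}}p\,dy\le A\,\mathbb E\,\mu_{\rm d}\big(K_{(A+1+|\xi|)\sigma}\big)\le CA^{k+1}\sigma^k.$$
Since $g\ln^2(1+p/g)\le p$, the Cauchy–Schwarz inequality bounds the remaining contribution by
$$\big(\mathbb E[|\xi|^2;|\xi|>A]\big)^{1/2}\le Ce^{-A^2/8}=C\sigma^k.$$
Hence $\int_{K_\sigma}|b_s|\,d\nu_s\le CA^{k+1}\sigma^{k-1}$, and the claim follows. ∎

### A.2 Proof of Proposition 12

Here $S_t$ is the semigroup of (3.3). Take any $\sigma_j\in(0,1]$ and $t_j\to\infty$, and put $f_j=v_0^{\sigma_j}$. Fix $\varepsilon>0$. The measures $f_j\mu_{\rm d}$ are tight, so there is $\chi\in C_c^\infty$, $0\le\chi\le1$, with $\int\chi f_j\,d\mu_{\rm d}\ge1-\varepsilon$ for all $j$. Since $0\le\Phi(v)\le v$, Lemma 14(ii) provides $\delta>0$ such that
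$$\int\chi\,S_sf_j\,d\mu_{\rm d}\ge1-2\varepsilon\qquad\text{for all }j\text{ and }s\le\delta.$$

By Lemma 14(iii), there is $s_j\le\delta$ such that $u_j=S_{s_j}f_j$ satisfies $\|\nabla q(u_j)\|_2^2\le4/\delta$. Also $q(v)^2\le C(1+v)$, so $q(u_j)$ is bounded in $H^1_{\rm loc}$. Now $v\le C(1+q(v)^{2d/(d-1)})$, and $2d/(d-1)$ is below the Sobolev exponent. Hence $\chi u_j$ is bounded in $L^p(\mu_{\rm d})$ for some $p>1$, and is uniformly integrable.

Since $S_{t_j}f_j\ge S_{t_j-s_j}(\chi u_j)$, Lemma 14(iv) gives $\limsup_j\|(1-S_{t_j}f_j)_+\|_1\le2\varepsilon$. As $\varepsilon$ and the two sequences were arbitrary, the proof is complete. ∎

## Appendix B. Proof of Lemma 14

**The resolvent.** Fix $0<a<b$, $h>0$, and $f$ with $a\le f\le b$. Let $\Psi$ be a primitive of the function that equals $\Phi^{-1}$ on $[\Phi(a),\Phi(b)]$ and continues affinely with slope one outside that interval. The functional
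$$u\mapsto\int\Big(\frac h4|\nabla u|^2+\Psi(u)-fu\Big)d\mu_{\rm d}$$
is strictly convex and coercive on $H^1(\mu_{\rm d})$. Truncation to $[\Phi(a),\Phi(b)]$ does not increase it, so its minimizer $u$ takes values in that interval. Then $v=\Phi^{-1}(u)=:J_hf$ lies between $a$ and $b$, and
$$\int\Big((v-f)\varphi+\frac h2\nabla\Phi(v)\cdot\nabla\varphi\Big)d\mu_{\rm d}=0,\qquad\varphi\in H^1(\mu_{\rm d}). \tag{B.1}$$
Taking $\varphi=1$ shows that $J_h$ preserves integrals. It also fixes constants.

Let $\mathcal A=-\frac12\mathcal L\Phi(\cdot)$, defined on those $v$ with $a\le v\le b$, $\Phi(v)\in H^1(\mu_{\rm d})$ and $\mathcal L\Phi(v)\in L^1(\mu_{\rm d})$. If $v_i+h\mathcal Av_i=f_i$ for $i=1,2$, then Lemma 13 with $H=\Phi(v_1)-\Phi(v_2)$ gives
$$\|(v_1-v_2)_+\|_1\le\|(f_1-f_2)_+\|_1.$$
So $\mathcal A$ is accretive, and $J_h$ does not depend on $a,b$. The domain of $\mathcal A$ contains the smooth $[a,b]$-valued functions that are constant outside a compact set. Its closure is therefore $\{a\le f\le b\}$, which lies in the range of $I+h\mathcal A$.

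**Properties (i) and (ii).** Under these conditions, the theorem of Crandall and Liggett (1971) states that $J_h^{\lfloor t/h\rfloor}f$ converges in $L^1$ as $h\to0$, locally uniformly in $t$, and that the limits $S_tf$ form a strongly continuous contraction semigroup. Extend it by continuity to all nonnegative $f\in L^1(\mu_{\rm d})$. Property (i) is inherited from $J_h$. For (ii), sum (B.1) over the steps and pass to both limits, using that $\Phi$ is Lipschitz and $\mathcal L\varphi$ is bounded.

**Property (iii).** Let $a\le f\le b$ and $v_i=J_h^if$. Test (B.1) with $\beta'(v_i)$. By convexity,
$$\frac h2\|\nabla q(v_i)\|_2^2\le\int\big(\beta(v_{i-1})-\beta(v_i)\big)\,d\mu_{\rm d}.$$
If $\|f\|_1\le1$, Jensen's inequality gives $\beta(1)\le\int\beta(v_i)\,d\mu_{\rm d}\le0$. Hence $h\sum_{i\ge1}\|\nabla q(v_i)\|_2^2\le-2\beta(1)\le4$. As $q$ is continuous and $q(v)\le C(1+v)$, this bound survives both limits by weak lower semicontinuity.

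**Property (iv).** We follow the compactness argument of Huang and Zhang (2023). By truncation and (i), we may assume that the $f_j$ are uniformly bounded. By (iii), there are $s_j\le t_j$ with $\|\nabla q(S_{s_j}f_j)\|_2^2\le4/t_j$. By Rellich's theorem, every subsequence has a further subsequence along which $S_{s_j}f_j$ converges a.e., and so in $L^1$, to a constant $c$. By (i), along that subsequence $\int f_j\,d\mu_{\rm d}\to c$ and $\|S_{t_j}f_j-c\|_1\le\|S_{s_j}f_j-c\|_1\to0$.

**Property (v).** For $\ell\ge1$, put $f^{(\ell)}=\ell(1+f)-1\ge f$. Since $\ln(1+v^{(\ell)})=\ln(1+v)+\ln\ell$, equation (B.1) gives $J_{\ell h}f^{(\ell)}=(J_hf)^{(\ell)}$. Hence $S_{\ell t}f^{(\ell)}=(S_tf)^{(\ell)}$. By comparison, $1+S_{\ell t}f\le\ell(1+S_tf)$. ∎
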